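# When Are Threshold Rules Optimal for Deadline-Constrained Spectrum Access With Handoff?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A secondary user must deliver data over Markov channels before a deadline. It pays for silence, transmission and switching, and it pays a convex overtime penalty. Xue et al. state that a threshold rule in the remaining data size is always optimal. We disprove this statement and give sharp replacements, assuming positive rates and that silence is cheaper than transmission. Monotone optimal rules exist in all instances if and only if the silent and switching costs vanish and the two rates coincide. The restriction on the switching cost disappears when the channels share an occupancy matrix with $\alpha_{01}\ge\alpha_{10}\alpha_{11}$. In every instance, some threshold policy is within a factor $1+\mu_{switch}/\mu_{tr}$ of optimal, up to the accumulated silent cost and a constant independent of the deadline. This factor is the best possible for threshold policies. It improves to $1$ when switching is free or the channels are identical and memoryless.

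## I. Introduction

In a cognitive radio network, a secondary user (SU) whose channel becomes busy can wait or hand off to an idle channel. Waiting risks a missed deadline, and a handoff has a cost. The resulting Markov decision process (MDP) is large, so it is useful to know when the optimal decision is a threshold rule in the remaining data size, and how much such rules lose otherwise.

Several structural results are known when either the deadline or the switching cost is absent. Without a deadline, [2] studied switching among identical two-state channels and proved a simple policy average-reward optimal for two fully observed channels. Without switching costs, thresholds are optimal for unit packets [3], for all-or-nothing orders of a single size [4], and in models with continuously adjustable service [5], [6]. On the negative side, [7] gave counterexamples to monotonicity for energy harvesting transmitters.

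For deadlines and discrete rates, threshold theorems based on subadditivity were stated for Wi-Fi offloading in [8], and in [9] for spectrum handoff when an idle channel is always available. The closest work is that of Xue et al. [1]. Their Theorem 4 asserts threshold optimality for non-identical channels with two rates, silent and switching costs, and any convex nondecreasing penalty. That theorem is false, already for one channel and two slots.

This paper makes the following contributions, under the standing assumptions of Section II.

1. In Section IV, we prove that thresholds are optimal for every switching cost and convex penalty if silence is free, the two rates coincide, and the channels share an occupancy matrix. For three or more channels we also require $\alpha_{01}\ge\alpha_{10}\alpha_{11}$. For two rates and arbitrary channels, with free silence and switching, we prove that thresholds are optimal on each residue class modulo the larger rate.
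2. Also in Section IV, we construct a threshold policy with a performance guarantee for every instance of the model in [1]. If switching is free or the channels are identical and memoryless, its loss is at most $2\mu_{tr}+3\mu_{switch}$ plus the accumulated silent cost. The constant does not depend on the deadline, data size, penalty or channel statistics.
3. In Section V, we show that the conditions on costs and rates for threshold optimality are necessary, and that the approximation factor is sharp.

The value function need not be convex, so the usual subadditivity argument is unavailable. Our exact result uses an induction in which the curvature lost at a switching threshold is offset by curvature gained from channel failures. Our approximate result rounds a continuous relaxation of the kind studied in [5], and charges the rounding errors to a concave function of the marginal cost. Horizon-independent losses are familiar from the multisecretary problem with independent arrivals [10], where the benchmark is the offline optimum. Here the benchmark is the optimal causal policy, and no mixing assumption is used.

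## II. System Model

We use the model of [1]. The SU has $V$ bits to send within $D$ slots over $M$ channels. Channel $m$ has an occupancy state $o_t^m\in\{0\text{ (busy)},1\text{ (idle)}\}$ and a quality state $q_t^m\in\{0\text{ (bad)},1\text{ (good)}\}$. These are independent Markov chains with transition matrices $\alpha^m$ and $\beta^m$. The SU observes $x_t=(o_t,q_t)$ at the start of slot $t$.

One transmission delivers $G$ bits on an idle good channel and $B$ bits on an idle bad channel. Let $r_n(x)\in\{0,B,G\}$ be the rate of channel $n$, where $0$ means busy. We abbreviate
$$\sigma=\mu_{silent},\qquad \mu=\mu_{tr},\qquad K=\mu_{switch},$$
and assume throughout that $0\le\sigma<\mu$, that $K\ge0$, and that $0<B\le G$ are integers.

If $v$ bits remain after slot $D$, the SU pays $w(v)$, where $w$ is convex and nondecreasing with $w(0)=0$. We extend $w$ to a convex piecewise linear function on $\mathbb R$ that vanishes for $v\le0$, and we identify all data sizes $v\le 0$ with $0$.

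For fixed costs and rates, an *instance* is a choice of $M,D,V,w$ and the transition matrices. The channels are *identical and memoryless* if $\alpha^m=\alpha$ and $\beta^m=\beta$ for all $m$, and each of $\alpha,\beta$ has equal rows.

## III. Optimal Access Policies

### A. MDP Formulation

*States:* A state is $s=(v,x,c)$, where $v$ is the remaining data size and $c$ is the current channel.

*Actions:* An action $a=(b,n)$ selects channel $n$ and either transmits ($b=1$) or keeps silent ($b=0$). Transmission requires $v>0$ and $r_n(x)>0$.

*Cost Function:* The cost of a slot is
$$h(s,a)=\mu b+\sigma(1-b)\mathbf 1\{v>0\}+K\mathbf 1\{n\ne c\}.$$

*State Transition:* The next state is $(v-b\,r_n(x),x_{t+1},n)$.

### B. MDP Solution

Let $J_t^\pi(s)$ be the expected cost of policy $\pi$ from state $s$ in slot $t$. The minimum cost satisfies $U_{D+1}^*=w$ and
$$U_t^*(s)=\min_{a=(b,n)}\big\{h(s,a)+\bar U_t(v-b\,r_n(x),x,n)\big\},\tag{1}$$
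where $\bar U_t(v,x,n)=\mathbb E[U^*_{t+1}(v,x_{t+1},n)\mid x_t=x]$. As in [1], a policy is *optimal* if it attains (1) for all $t$ and $s$. Its *loss* is $\max_{t,s}[J_t^\pi(s)-U_t^*(s)]$.

Let $\theta_0$ be the least integer $v$ with $w(v)-w(v-G)>\mu$, or $\infty$ if there is none.

**Lemma 1.** *The following hold for all $t$ and $x$.*

1. *$U_t^*$ is nondecreasing in $v$.*
2. *$U_t^*(v,x,c)\le K+U_t^*(v,x,n)$. An action $(b,n)$ is no better than $(b,c)$ if $b=0$ or $r_n(x)\le r_c(x)$.*
3. *Let $\sigma=0$. If $v<\theta_0$, then $U_t^*=w(v)$ and $(0,c)$ is optimal. If $v\ge\theta_0$ and $r_c(x)=G$, then $(1,c)$ is optimal.*

Part 1 is Lemma 1 of [1]. All three parts are proved in Appendix A.

## IV. Monotone Optimal Decision Rules

A policy is *monotone* if its rate $b\,r_n(x)$ is nondecreasing in $v$ for each $(t,x,c)$. It is a *threshold policy* if for each $(t,x,c)$ there are $\theta_1\le\theta_2\le\infty$ such that
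$$\pi_t(s)=\begin{cases}(0,c),&v<\theta_1,\\ (1,c),&\theta_1\le v<\theta_2,\\ (1,n^\star),&v\ge\theta_2.\end{cases}\tag{2}$$
Here $n^\star$ is an idle channel of the best available quality. The middle range is empty if $c$ is busy. The last range is empty if no channel is idle, or if $c$ is itself an idle channel of the best available quality.

Form (2) combines the four cases of [1, Theorem 4]. Every threshold policy is monotone, but a monotone policy may choose its channels freely.

We first study the switching decision when $B=G=r$, under the condition
$$\alpha^m=\alpha\ \text{ for all } m,\qquad\text{and}\qquad M\le2\ \text{ or }\ \alpha_{01}\ge\alpha_{10}\alpha_{11}.\tag{C}$$
The last inequality holds whenever occupancy is not positively correlated ($\alpha_{01}\ge\alpha_{11}$). It also holds whenever channels are idle at least half of the time ($\alpha_{01}\ge\alpha_{10}$), however slowly they vary.

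Write $\Delta f(v)=f(v)-f(v-r)$ and
$$u(v)=\sum_{i\ge0}\big[\Delta w(v-ir)-\mu\big]^+ .$$
The sum is finite, and $\Delta u=[\Delta w-\mu]^+$ is nondecreasing.

As in [2], we describe the channels other than $c$ by the number $k$ that are idle. Let $\mathbb E_k$ denote expectation over the next value $k'$ of this number. Starting from $A_{D+1}=W_{D+1}=u$, define
$$\begin{aligned}
A_t(v,k)&=\mathbb E_k\big[\alpha_{11}A_{t+1}(v-r,k')+\alpha_{10}W_{t+1}(v-r,k')\big],\\
N_t(v,k)&=\mathbb E_k\big[\alpha_{01}A_{t+1}(v,k')+\alpha_{00}W_{t+1}(v,k')\big],\\
W_t(v,k)&=\min\{N_t(v,k),\,K+A_t(v,k-1)\}\quad(k\ge1),\\
W_t(v,0)&=N_t(v,0).
\end{aligned}\tag{3}$$
Here $A$ corresponds to an idle current channel, $W$ to a busy one, and $N$ to waiting on a busy one. The gain from switching is
$$\Gamma_t(v,k)=N_t(v,k)-A_t(v,k-1).$$

**Lemma 2.** *Under (C), $\Gamma_t(v,k)$ is nondecreasing in $v$ for all $t\le D$ and $1\le k\le M-1$.*

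The next lemma controls the cost of rounding. A prime on a convex function denotes its left derivative.

**Lemma 3.** *Let $f:\mathbb R\to\mathbb R$ be convex and nondecreasing. Let $C$ be convex and piecewise linear on $[0,z_J]$, with breakpoints $0=z_0<\dots<z_J$ and positive slopes $p_1<\dots<p_J$. Let $\varphi$ be nondecreasing on $[0,\infty)$ and satisfy*
$$\varphi(p_j)-\varphi(\lambda)\ge(z_j-z_{j-1})(p_j-\lambda)\quad\text{for all } j \text{ and } 0\le\lambda\le p_j.\tag{4}$$
*Put $F(v)=\min_{0\le z\le z_J}\{C(z)+f(v-z)\}$, and let $\hat z(v)$ be the smallest minimizer rounded up to a breakpoint. Then $\hat z$ is nondecreasing, and*
$$C(\hat z)+f(v-\hat z)+\varphi\big(f'(v-\hat z)\big)\le F(v)+\varphi\big(F'(v)\big).\tag{5}$$

Lemmas 2 and 3 are proved in Appendices B and C. We can now state the main results.

**Theorem 4.** *Fix the costs and rates as in Section II.*

1. *Suppose $\sigma=0$, $B=G$, and (C) holds. Then a threshold policy is optimal, whatever the value of $K$. On an idle channel, the SU stays and transmits exactly when $v\ge\theta_0$. On a busy channel with $k\ge1$ idle alternatives, it switches and transmits exactly when $\Gamma_t(v,k)>K$. Otherwise it takes $(0,c)$.*
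2. *Suppose $\sigma=K=0$. Then every instance has an optimal policy of the form (2) on each residue class of $v$ modulo $G$. If also $B=G$, a threshold policy is optimal.*
3. *All instances satisfying (C) have a monotone optimal policy if and only if $\sigma=0$ and $B=G$. All instances have one if and only if $\sigma=K=0$ and $B=G$.*

**Theorem 5.** *Fix the costs and rates as in Section II.*

1. *If $K=0$, or if the channels are identical and memoryless, some threshold policy $\pi$ satisfies*
$$J_t^\pi(s)\le U_t^*(s)+2\mu+3K+\sigma D\quad\text{for all }t,s.\tag{6}$$
2. *In every instance, some threshold policy $\pi$ satisfies*
$$J_t^\pi(s)\le\Big(1+\frac K\mu\Big)\big(U_t^*(s)+2\mu\big)+\sigma D\quad\text{for all }t,s.\tag{7}$$

The proofs are in Appendices D and E. Section V shows that the factor in (7) cannot be lowered uniformly over the rates, and that $\sigma D$ cannot be replaced by $o(D)$ when $\sigma>0$.

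**Algorithm 1** (optimal thresholds in Theorem 4, part 1).

1. Compute $\theta_0$, $u$, and the transition probabilities of $k$.
2. For $t=D,\dots,1$, evaluate (3) for $0\le v\le V$ and $0\le k<M$.
3. For each $t$ and $k\ge1$, output the least $v$ with $\Gamma_t(v,k)>K$, or $\infty$ if there is none.

Algorithm 1 takes $O(M^3+DVM^2)$ arithmetic operations. By comparison, (1) has $(V+1)M4^M$ states in each slot.

## V. Results

This section gives the lower bounds. An instance has finitely many policies, and their costs are continuous in the parameters. The positive losses below therefore persist under small perturbations, for example to strictly convex penalties and strictly positive transition probabilities.

### A. Failure of Monotone Policies

**Example 1 (silent cost).** Let $\sigma>0$ and $w=0$, and take one channel that is always idle and good. Put $j=\lfloor D\sigma/(2\mu)\rfloor$, and run a monotone policy from $v=jG$ and from $v=2DG$.

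From $jG$, the optimal cost is at most $j\mu\le D\sigma/2$. From $2DG$, completion is impossible, so the optimal cost is $D\sigma$ and each transmission adds $\mu-\sigma$.

If the first run does not finish, it costs at least $D\sigma$ and loses at least $D\sigma/2\ge j\mu$. If it finishes, it transmits $j$ times. The second run always has more data left, so it also transmits in those slots. Hence every monotone policy has loss at least
$$(\mu-\sigma)\Big\lfloor \frac{D\sigma}{2\mu}\Big\rfloor ,$$
which grows linearly in $D$.

**Example 2 (two rates).** Let $\sigma=0$, $B<G$, $M=1$ and $D=2$, and fix $0<\varepsilon<1/(2B)$. The channel is idle and bad in slot 1. Set $\alpha_{01}=\alpha_{11}=1-\varepsilon$ and $\beta_{01}=\beta_{11}=1$.

Let $w(v)=Lv$ with $L=\mu/(2\varepsilon B)>\mu$. In slot 2 it is optimal to transmit whenever possible. The expected costs of the two actions in slot 1 are as follows.

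| | Transmit | Keep silent |
|---|---|---|
| $v=B$ | $\mu$ | $(3/2-\varepsilon)\mu$ |
| $v=G$ | $(3/2-\varepsilon)\mu+\varepsilon LG$ | $(1-\varepsilon)\mu+\varepsilon LG$ |

Transmission is strictly better at $v=B$, and silence is strictly better at $v=G$. This contradicts both Lemma 3 and Theorem 4 of [1].

Every monotone policy has loss at least $(1/2-\varepsilon)\mu$. So when $\sigma=0$ and $B<G$, the constant in (6) cannot be reduced below $\mu/2$.

**Example 3 (switching cost).** Let $\sigma=0$, $B=G=r$, $K>0$ and $M=D=3$. Take $w(v)=Lv/r$ with $L>\mu+K$, and fix $0<\varepsilon<K/(2L)$. The current channel is always busy. Channel 2 is idle in slot 1 only. Channel 3 starts busy and has $\alpha^3_{01}=1-\varepsilon$ and $\alpha^3_{11}=1$.

At $v=r$, transmitting in slot 1 costs $\mu+K$. Keeping silent costs at least $\mu+K$ on every path, and at least $L$ with probability $\varepsilon^2$. So transmission is strictly better.

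At $v=2r$, transmitting in slot 1 costs at least $2(\mu+K)$ in total. Waiting, and then using channel 3 twice if it is idle in slot 2, costs at most $2\mu+K+2\varepsilon L<2(\mu+K)$. So silence is strictly better, and no monotone policy is optimal.

### B. Comparison With Unrestricted Policies

**Example 4 (the factor in (7) is sharp).** Let $\sigma=0$, $B=D$, $G=D+1$, $V=D^2$ and $w(v)=D(\mu+K)v$. Channels 1 and 2 are always good. Channel 1 is idle exactly in even slots, and channel 2 exactly in odd slots. Channel 3 is always idle and bad. The SU starts on channel 1.

Moving to channel 3 and staying there costs $K+D\mu$. A threshold policy never moves to channel 3, because an idle good channel always exists. If it transmits in every slot, it also switches in every slot. Otherwise it delivers at most $(D-1)G=V-1$ bits. In both cases it pays at least $D(\mu+K)$.

Thus no guarantee $J_1^\pi\le\gamma U_1^*+o(D)$ with $\gamma<1+K/\mu$ holds for threshold policies uniformly over instances and rates.

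## VI. Conclusion

We determined the costs and rates for which monotone optimal rules always exist, both for arbitrary channels and for channels satisfying (C). We also gave a guarantee for threshold policies in every instance, with the best possible factor. One natural case remains open. We do not know whether part 1 of Theorem 4 extends to $M\ge3$ channels with a common occupancy matrix and $\alpha_{01}<\alpha_{10}\alpha_{11}$.

## Appendix A: Proof of Lemma 1

*Part 1.* All costs are nonnegative, and $U_t^*=0$ at $v=0$. For $v\ge1$, neither the action set nor $h$ depends on $v$. The claim follows by backward induction in (1).

*Part 2.* The current channel affects neither the action set nor the next state, and it changes $h$ by at most $K$. This gives the inequality. Together with part 1, it yields
$$K+\bar U_t(v-b\,r_n,x,n)\ge\bar U_t(v-b\,r_n,x,c)\ge\bar U_t(v-b\,r_c,x,c)$$
whenever $b\,r_n\le b\,r_c$.

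*Part 3.* If $v<\theta_0$, then $w(v)\le\mu+w(v-r)$ for every $0\le r\le G$. Backward induction gives $U_t^*=w(v)$, attained by $(0,c)$.

Now fix $v\ge\theta_0$. We claim that
$$U_t^*(v,x,c)-U_t^*(v-G,x,c)\ge\mu\quad\text{for all }t,x,c.$$
For $t=D+1$ this follows from the convexity of $w$. For $t\le D$, let $(b,n)$ be optimal at $v$, and use $(0,n)$ at $v-G$. The claim follows from the induction hypothesis if $b=0$, and from part 1 if $b=1$.

When $r_c=G$, the claim shows that $(1,c)$ is at least as good as $(0,c)$. Part 2 rules out any gain from switching. ∎

## Appendix B: Proof of Lemma 2

Write $f\succeq g$ if $f-g$ is nondecreasing in $v$. This relation is preserved by shifts of $v$ and by nonnegative linear combinations. If $f\succeq0$, then $f\succeq\min\{f,K\}\succeq0$.

There is nothing to prove for $M=1$. For $M\ge2$, put
$$\rho=\alpha_{11}-\alpha_{01}=\alpha_{00}\alpha_{11}-\alpha_{01}\alpha_{10},$$
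$$S_t=\alpha_{11}\Delta A_t+\alpha_{10}\Delta W_t,\qquad T_t=\alpha_{01}\Delta A_t+\alpha_{00}\Delta W_t .$$
By (3),
$$\Delta A_t(v,k)=\mathbb E_kS_{t+1}(v-r,k'),\qquad \Delta W_t(v,0)=\mathbb E_0T_{t+1}(v,k').\tag{8}$$
For $k\ge1$, let $m_t(v,k)=W_t(v,k)-A_t(v,k-1)$. Then $m_{D+1}=0$, and $m_t=\min\{\Gamma_t,K\}$ for $t\le D$.

Fix $k\ge1$. Consider $M-2$ channels of which $k-1$ are idle, and let $\ell$ be the number of them that are idle one slot later. Then $k'$ is distributed as $\ell+\xi$, where $\xi$ is an independent Bernoulli variable. Its mean is $\alpha_{11}$ under $\mathbb E_k$ and $\alpha_{01}$ under $\mathbb E_{k-1}$.

Expanding over $\xi$, the terms in $A_{t+1}(v,\ell+1)$ and $W_{t+1}(v,\ell)$ cancel, and we get
$$N_t(v,k)-A_t(v+r,k-1)=\rho R_t(v,k),\qquad R_t(v,k):=\mathbb E\,m_{t+1}(v,\ell+1).$$
Consequently,
$$\Gamma_t(v,k)=\Delta A_t(v+r,k-1)+\rho R_t(v,k).\tag{9}$$

*Case 1: $\alpha_{01}\ge\alpha_{10}\alpha_{11}$.* This inequality is equivalent to $\rho\le\alpha_{11}^2$. Extend $m$ to $k=0$ by
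$$m_{D+1}(v,0)=0,\qquad m_t(v,0)=\alpha_{00}\mathbb E_0m_{t+1}(v,k').$$
We prove by backward induction that, for all $0\le k<M$,
$$m_t(v,k)\succeq0,\tag{10a}$$
$$S_t(v,k)\succeq\alpha_{10}m_t(v,k),\tag{10b}$$
$$T_t(v,k)\succeq\alpha_{00}m_t(v,k)-\alpha_{11}m_t(v-r,k).\tag{10c}$$
These hold at $D+1$, where $m=0$ and $S=T=\Delta u\succeq0$. Assume them at $t+1$. By (8),
$$\Delta A_t(v,k)\succeq\alpha_{10}\mathbb E_km_{t+1}(v-r,k')\succeq0.\tag{11}$$

First let $k\ge1$. Keeping only the event $\xi=1$ in (11) gives
$$\begin{aligned}
\Delta A_t(v,k)&\succeq\alpha_{10}\alpha_{11}R_t(v-r,k),\\
\Delta A_t(v,k-1)&\succeq\alpha_{10}\alpha_{01}R_t(v-r,k).
\end{aligned}\tag{12}$$
By (9) and the second line of (12),
$$\Gamma_t\succeq(\alpha_{10}\alpha_{01}+\rho)R_t=\alpha_{00}\alpha_{11}R_t\succeq0 .$$
This is the assertion of the lemma at $t$. It implies (10a) and $m_t\preceq\Gamma_t$. By (9), the latter gives
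$$m_t(v-r,k)\preceq\Delta A_t(v,k-1)+\rho R_t(v-r,k).\tag{13}$$

We have $\Delta W_t(v,k)=\Delta A_t(v,k-1)+m_t(v,k)-m_t(v-r,k)$. Hence (12) and (13) yield
$$\begin{aligned}
S_t(v,k)-\alpha_{10}m_t(v,k)
&=\alpha_{11}\Delta A_t(v,k)+\alpha_{10}\big[\Delta A_t(v,k-1)-m_t(v-r,k)\big]\\
&\succeq\alpha_{10}(\alpha_{11}^2-\rho)R_t(v-r,k)\succeq0,
\end{aligned}$$
which is (10b).

Put $\eta=\alpha_{00}-\alpha_{11}=\alpha_{10}-\alpha_{01}$. The left side of (10c) minus its right side is
$$X=\alpha_{01}\Delta A_t(v,k)+\alpha_{00}\Delta A_t(v,k-1)-\eta\,m_t(v-r,k).$$
If $\eta\le0$, then $X\succeq0$ by (11) and (10a). If $\eta>0$, then (11)–(13) and $\eta\le\alpha_{00}$ give
$$X\succeq(\alpha_{01}\alpha_{10}\alpha_{11}-\eta\rho)R_t(v-r,k).$$
The hypothesis of this case gives $\eta\le\alpha_{10}^2$ and $\rho\le\alpha_{11}^2$. Therefore
$$\eta\rho\le(\alpha_{10}\alpha_{11})^2\le\alpha_{01}\alpha_{10}\alpha_{11},$$
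and (10c) follows.

Now let $k=0$, and put $Q(v)=\mathbb E_0m_{t+1}(v,k')\succeq0$. Since $m_t(v,0)=\alpha_{00}Q(v)$, (10a) holds. By (8), (11) and (10c) at $t+1$,
$$\Delta A_t(v,0)\succeq\alpha_{10}Q(v-r),\qquad \Delta W_t(v,0)\succeq\alpha_{00}Q(v)-\alpha_{11}Q(v-r).$$
Combining these with weights $\alpha_{11}$ and $\alpha_{10}$ cancels $Q(v-r)$ and gives (10b). Multiplying the second relation by $\alpha_{00}$ and adding $\alpha_{01}\Delta A_t(v,0)\succeq0$ gives (10c). The induction is complete.

*Case 2: $M=2$.* By Case 1 we may assume $\rho>0$. Define
$$H_t=A_t(\cdot,0)-A_t(\cdot,1),\qquad \tilde H_t=W_t(\cdot,0)-W_t(\cdot,1),\qquad Y_t=W_t-A_t.$$
We prove by induction that $H_t$, $\tilde H_t$, $m_t(\cdot,1)$ and $Y_t$ are nondecreasing in $v$, and that $S_t\succeq\alpha_{10}Y_t$. At $D+1$ the four functions vanish and $S=\Delta u\succeq0$.

Assume these properties at $t+1$, and put $P(v,k)=\mathbb E_kS_{t+1}(v,k')$. Then
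$$P\succeq\alpha_{10}\mathbb E_kY_{t+1}\succeq0.$$
By (8) and (9), $\Gamma_t(v,1)=P(v,0)+\rho m_{t+1}(v,1)\succeq0$. This is the assertion of the lemma at $t$, and it gives $m_t(\cdot,1)\succeq0$.

Since $\mathbb E_0f-\mathbb E_1f=\rho[f(0)-f(1)]$, the recursion (3) gives
$$\begin{aligned}
H_t(v)&=\rho\big[\alpha_{11}H_{t+1}(v-r)+\alpha_{10}\tilde H_{t+1}(v-r)\big]\succeq0,\\
\tilde H_t(v)&=\rho\big[\alpha_{01}H_{t+1}(v)+\alpha_{00}\tilde H_{t+1}(v)\big]+[\Gamma_t(v,1)-K]^+\succeq0.
\end{aligned}$$
Next let $Z=N_t-A_t=P+\rho\,\mathbb E_kY_{t+1}\succeq0$. We have $Y_t(\cdot,0)=Z(\cdot,0)$ and
$$Y_t(\cdot,1)=m_t(\cdot,1)+H_t=Z(\cdot,1)-[\Gamma_t(\cdot,1)-K]^+.$$
Thus $0\preceq Y_t\preceq Z$, and so
$$\alpha_{10}Y_t\preceq(\alpha_{10}+\rho)P=\alpha_{00}P\preceq P.$$
Finally,
$$S_t(v,k)=P(v-r,k)+\alpha_{10}\big[Y_t(v,k)-Y_t(v-r,k)\big]\succeq\alpha_{10}Y_t(v,k).$$
This completes the induction. ∎

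## Appendix C: Proof of Lemma 3

The function $F$ is convex and nondecreasing. Let $z^*$ be the smallest minimizer at $v$. Then $z^*>z_{j-1}$ exactly when the right derivative of the objective at $z_{j-1}$ is negative, that is, when $f'(v-z_{j-1})>p_j$. This condition persists as $v$ increases, so $\hat z$ is nondecreasing.

Put $\lambda=f'(v-\hat z)$. Suppose first that $z^*=\hat z$. For $\varepsilon>0$ we have
$$F(v-\varepsilon)\le C(z^*)+f(v-z^*-\varepsilon),$$
with equality at $\varepsilon=0$. Hence $F'(v)\ge\lambda$, and (5) follows.

Otherwise $z_{j-1}<z^*<z_j=\hat z$ for some $j$. Using the feasible point $z^*-\varepsilon$ at $v-\varepsilon$ gives $F'(v)\ge p_j$. Optimality of $z^*$ gives $\lambda\le f'(v-z^*)\le p_j$. By the convexity of $f$ and (4),
$$\begin{aligned}
C(\hat z)+f(v-\hat z)-F(v)&\le(p_j-\lambda)(\hat z-z^*)\\
&\le\varphi(p_j)-\varphi(\lambda)\le\varphi(F'(v))-\varphi(\lambda).
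\end{aligned}$$
This is (5). ∎

## Appendix D: Proof of Theorem 4

*Part 1.* Let $g=w-u$. We claim that $U_t^*=g(v)+A_t(v,k)$ when $c$ is idle, and $U_t^*=g(v)+W_t(v,k)$ when $c$ is busy. This holds at $D+1$.

For $v<\theta_0$, the functions $u$, $A_t$, $N_t$ and $W_t$ all vanish, and the claim follows from part 3 of Lemma 1. In this range $\Gamma_t=0$ and silence is optimal.

For $v\ge\theta_0$, we have $\mu+g(v-r)=g(v)$. Assume the claim at $t+1$. If $c$ is idle, Lemma 1 shows that $(1,c)$ is optimal, and its cost is $g(v)+A_t(v,k)$. If $c$ is busy, Lemma 1 leaves only two choices:

- Waiting on $c$ costs $g(v)+N_t(v,k)$.
- If $k\ge1$, transmitting on any idle channel costs $g(v)+K+A_t(v,k-1)$.

This proves the claim and the optimality of the stated policy. By Lemma 2, that policy has the form (2).

*Part 2.* By Lemma 1, $U_t^*$ does not depend on $c$, and it suffices to transmit at the highest available rate $r$. We use $c$ whenever it has this rate, and $n^\star$ otherwise. Put $f=\bar U_t(\cdot,x,c)$. Then $U_t^*=f$ if no channel is idle, and otherwise
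$$U_t^*(v)=\min\{f(v),\,\mu+f(v-r)\}.$$

Write $\Delta_df(v)=f(v)-f(v-d)$. We show by induction that $\Delta_B\Delta_GU_t^*\ge0$. This property is a two-rate analogue of the generalized convexity used in [4]. It holds for $w$ and is preserved by expectations.

For the minimization step, let $\bar r$ be such that $\{r,\bar r\}=\{B,G\}$. Direct calculation gives
$$\Delta_rU_t^*(v)=\min\{\Delta_rf(v),\mu\}+[\Delta_rf(v-r)-\mu]^+ .$$
By the induction hypothesis, neither term decreases when $v$ increases by $\bar r$. This completes the induction.

If $r=G$, part 3 of Lemma 1 shows that it is optimal to transmit exactly when $v\ge\theta_0$. This settles the case $B=G$. If $r=B<G$, it is optimal to transmit exactly when $\Delta_Bf(v)>\mu$. That condition persists when $v$ increases by $G$.

*Part 3.* Sufficiency follows from parts 1 and 2. Examples 1 and 2 satisfy (C). They show that $\sigma=0$ and $B=G$ are necessary, where Example 1 is used with $D\ge2\mu/\sigma$. Example 3 then shows that $K=0$ is necessary when all instances are allowed. ∎

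## Appendix E: Proof of Theorem 5

*Part 1.* For each $(x,c)$, let $C_{x,c}$ be the lower convex envelope of the points
$$\big(b\,r_n(x),\ \mu b+K\mathbf 1\{n\ne c\}\big),$$
taken over the actions allowed when $v>0$. Let $r^\star=\max_nr_n(x)$. There are four possibilities.

- If $r^\star=0$, the envelope is the single point $(0,0)$.
- If $r_c=r^\star>0$, it is the segment from $(0,0)$ to $(r^\star,\mu)$.
- If $r_c=0<r^\star$, it is the segment from $(0,0)$ to $(r^\star,\mu+K)$.
- If $r_c=B<G=r^\star$, it joins $(0,0)$ to $(G,\mu+K)$, possibly with a breakpoint at $(B,\mu)$.

The breakpoints are therefore realized, in increasing order, by actions among $(0,c)$, $(1,c)$ and $(1,n^\star)$. Each segment either has length $B$ or $G$ and rises by at most $\mu+K$, or has length $G-B$ and rises by $K$. Hence (4) holds for every $C_{x,c}$ with
$$\varphi(\lambda)=\min\{G\lambda,\mu+K\}+\min\{B\lambda,\mu+K\}+\min\{(G-B)\lambda,K\}.$$
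On $[0,\infty)$ this function is concave and nondecreasing, with $0\le\varphi\le2\mu+3K$.

For real $v$, define $F_{D+1}=w$ and
$$\begin{aligned}
\bar F_t(v,x)&=\mathbb E[F_{t+1}(v,x_{t+1},n)\mid x_t=x],\\
F_t(v,x,c)&=\min_{0\le z\le r^\star}\{C_{x,c}(z)+\bar F_t(v-z,x)\}.
\end{aligned}$$
The first expression does not depend on $n$. If $K=0$, this is because $C_{x,c}$ does not depend on $c$. For identical memoryless channels, $x_{t+1}$ is independent of $x_t$ and has an exchangeable law. Backward induction then shows that $\bar F_t$ depends on neither $x$ nor $n$.

By induction, $F_t$ is convex and nondecreasing in $v$, and it vanishes for $v\le0$. Also $F_t\le U_t^*$ at integer $v$, since an action that delivers $z$ bits costs at least $C_{x,c}(z)$.

Apply Lemma 3 with $C=C_{x,c}$ and $f=\bar F_t(\cdot,x)$, and let $\pi$ take the action realizing $\hat z(v)$. It keeps silent at $v=0$. Since $\hat z$ is nondecreasing, $\pi$ is a threshold policy.

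Let $J_t^0$ be the cost of $\pi$ with the silent charges omitted. We claim that
$$J_t^0\le F_t+\varphi(F_t').\tag{14}$$
This holds at $D+1$. If it holds at $t+1$, then Jensen's inequality and (5) give
$$\begin{aligned}
J_t^0(v,x,c)&\le C_{x,c}(\hat z)+\bar F_t(v-\hat z,x)+\varphi\big(\bar F_t'(v-\hat z,x)\big)\\
&\le F_t(v,x,c)+\varphi\big(F_t'(v,x,c)\big).
\end{aligned}$$
This proves (14), and so $J_t^0\le U_t^*+2\mu+3K$. The silent charges total at most $\sigma D$, which proves (6).

*Part 2.* Set $K$ and $\sigma$ to zero, which cannot increase the optimal cost. Part 1 gives a threshold policy whose cost $J_t^0$ in this modified problem is at most $U_t^*+2\mu$.

The expected number of transmissions of this policy is at most $J_t^0/\mu$, and it switches only when it transmits. Its cost in the original problem is therefore at most $(1+K/\mu)J_t^0+\sigma D$. This proves (7). ∎

## References

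[1] Z. Xue, A. Gong, Y.-H. Lo, S. Tian, and Y. Zhang, "Deadline-constrained opportunistic spectrum access with spectrum handoff," arXiv:2305.12430.

[2] J. Wang, Y. Nazarathy, and T. Taimre, "The value of information and efficient switching in channel selection," arXiv:2101.03888.

[3] M. H. Ngo and V. Krishnamurthy, "Optimality of threshold policies for transmission scheduling in correlated fading channels," *IEEE Trans. Commun.*, vol. 57, no. 8, 2009.

[4] G. Gallego and L. B. Toktay, "All-or-nothing ordering under a capacity constraint," *Oper. Res.*, vol. 52, no. 6, pp. 1001–1002, 2004.

[5] D. I. Shuman, M. Liu, and O. Q. Wu, "Energy-efficient transmission scheduling with strict underflow constraints," arXiv:0908.1774.

[6] L. Hao, Y. Xu, and L. Tong, "Optimal threshold policy for deadline scheduling on tandem servers," arXiv:2612.45859.

[7] B. Sayedana and A. Mahajan, "Counterexamples on the monotonicity of delay optimal strategies for energy harvesting transmitters," arXiv:1910.03556.

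[8] M. H. Cheung and J. Huang, "DAWN: Delay-aware Wi-Fi offloading and network selection," arXiv:1502.07839.

[9] Y. Wu, Q. Yang, X. Liu, and K. S. Kwak, "Delay-constrained optimal transmission with proactive spectrum handoff in cognitive radio networks," *IEEE Trans. Commun.*, vol. 64, no. 7, pp. 2767–2779, 2016.

[10] A. Arlotto and I. Gurvich, "Uniformly bounded regret in the multisecretary problem," *Stochastic Systems*, vol. 9, no. 3, 2019.
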